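# Funnel tracking whenever it is feasible: one randomized controller for square linear systems without open right half-plane zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free funnel control usually assumes that the system is minimum phase. We consider instead all stabilizable and detectable square linear systems without zeros in the open right half-plane. Imaginary zeros may be repeated, and may be in resonance with the reference or the disturbance. Given a bounded disturbance and a bounded Lipschitz reference, suppose that some bounded trajectory keeps the tracking error uniformly inside the funnel. We construct one randomized error feedback which then does the same almost surely, from every initial state with error in the funnel, and with finitely many gain changes. It uses neither the order, the relative degree, the high-frequency gain nor output derivatives. For invertible systems and funnels of finite initial width, the conditions on the zeros and on the signals are necessary even for open-loop control with complete knowledge. With an internal model and a decaying switching threshold, the design tracks nonresonant exosystem signals asymptotically, without a shrinking funnel or a sufficiently large design gain. This is an existence result: the gains are not meant for implementation.

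## I. Introduction

Funnel control [1], surveyed in [2], keeps a tracking error within prescribed bounds using only structural properties of the system. Its central assumption is the minimum phase property. Berger, Hackl and Trenn [3] combined it with an internal model and obtained asymptotic tracking without the shrinking funnel of [4]. They require a linear minimum phase system with known strict relative degree, a positive definite high-frequency gain, output derivatives and a sufficiently large gain parameter.

For single-input single-output systems, Miller and Davison [5] showed that minimum phase alone suffices for prescribed transients. It is also necessary for their problem, in which a whole class of references must be followed. In [3], however, the references are restricted, and a separate condition excludes resonance with the zeros. This suggests deciding solvability for each system and reference individually: *if some input keeps the error in the funnel, can a controller without a model find one?*

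We answer this affirmatively for stabilizable, detectable and invertible square linear systems and funnels of finite initial width. Whenever bounded inputs can keep the error uniformly inside the funnel from all admissible initial states, one fixed randomized controller does so almost surely (Corollary 4.6). Theorem 4.5 also covers internal models and asymptotic tracking.

The difficulty lies in the imaginary zeros. Their internal dynamics can be influenced only through the tracking error, which the funnel limits. An unmeasured resonant signal may use up almost all of that authority, and it drives these dynamics while the controller is still learning. Our learning procedure reaches the required accuracy up to a constant factor, and a random guess supplies that factor.

The derivative-free designs [6], [7] assume a known relative degree and stable internal dynamics. Berger [8] admits unstable zero dynamics, but uses knowledge of them to redefine the output. For known systems, stabilization by bounded controls is classical [9], and we use the low-and-high gain idea of [10] and the parametric Lyapunov equation of [11]. The adaptive bounded-input result [12] assumes state measurements and a non-expansive system matrix. Switching through a countable list of controllers goes back to [13], [14], and switching near an error bound to [5]. Our Gaussian guess resembles linear Thompson sampling [15].

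### A. System class

Consider
$$\dot x=Ax+Bu+d(t),\qquad y=Cx,\qquad x(0)=x^0, \tag{1}$$
with $u(t),y(t)\in\mathbb R^m$, a state of any finite dimension, and a measurable, locally bounded disturbance $d$. Put
$$\mathcal P(s)=\begin{bmatrix}A-sI&B\\ C&0\end{bmatrix}.$$

**Assumption 1.1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the system is invertible, that is, $\det\mathcal P\not\equiv0$.

The roots of $\det\mathcal P$ are the *zeros* of (1).

**Definition 1.2.** The class $\Sigma_m$ consists of the systems that satisfy Assumption 1.1 and have no zero with positive real part.

### B. Control objective

As in [3], let $\Phi$ be the set of $\varphi\in C^1(\mathbb R_{\ge0},\mathbb R)$ such that $\varphi,\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. The controller measures only $e=y-y_{\rm ref}$ and must achieve
$$\sup_{t\ge0}\varphi(t)\|e(t)\|<1 .$$
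It may draw random numbers. The signals $y_{\rm ref}$ and $d$ are fixed functions that do not depend on these draws.

A design exponent $\sigma\ge0$ defines the weight $\theta(t)=(1+t)^{-\sigma}$, and we also require $e=O(\theta)$. Thus $\sigma=0$ is ordinary funnel control, and $\sigma>0$ asks for asymptotic tracking.

### C. Class of reference signals

Let $\alpha\in\mathbb R[s]$ be monic with all roots in the closed right half-plane, and assume that
$$\text{no root of $\alpha$ is a zero of (1).} \tag{2}$$
The choice $\alpha=1$ is always allowed. Let $\mathcal R(\alpha)$ denote the vector functions annihilated by $\alpha(\frac d{dt})$.

**Definition 1.3.** A pair $(y_{\rm ref},d)$, with $y_{\rm ref}$ locally Lipschitz, is *feasible* if there are a solution $(x^*,u^*)$ of (1) with some initial value, a function $u_\alpha\in\mathcal R(\alpha)$ and $c>0$ such that $e^*=Cx^*-y_{\rm ref}$ satisfies
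$$\limsup_{t\to\infty}\varphi(t)\|e^*(t)\|<1,\qquad \|e^*\|+\|\dot e^*\|+\|u^*-u_\alpha\|\le c\,\theta\quad\text{a.e.} \tag{3}$$

The controller does not know $(x^*,u^*)$. There are two main cases.

- **(F1)** Let $\sigma=0$, $d\in L^\infty$ and $y_{\rm ref}\in W^{1,\infty}$. The pair is feasible if some bounded solution satisfies the first condition in (3). Exact tracking need not be possible.
- **(F2)** If $y_{\rm ref},d\in\mathcal R(\alpha)$, the pair is feasible for every $\sigma$, with $e^*=0$ and $u^*=u_\alpha$. Indeed, by (2), $\mathcal P(\frac d{dt})$ is invertible on $\mathcal R(\alpha)$.

## II. Internal models

We use the internal model [16] in the form given in [3]. Choose a monic Hurwitz polynomial $\beta$ with $\deg\beta=\deg\alpha$, and a minimal realization
$$\dot z=\tilde Az+\tilde Bw,\qquad u=\tilde Cz+w \tag{4}$$
of $(\beta/\alpha)I_m$. For $\alpha=1$ this means $u=w$. Let $(A_{\rm ic},B_{\rm ic},C_{\rm ic})$ be the series connection of (4) and (1).

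**Lemma 2.1.** *Let $(A,B,C)\in\Sigma_m$, assume (2), and let $(y_{\rm ref},d)$ be feasible. Then the interconnection belongs to $\Sigma_m$. Moreover, (4) has a solution $(z^*,w^*)$ with output $u^*$ and $w^*=O(\theta)$. Consequently $X=(x-x^*,z-z^*)$ satisfies*
$$\dot X=A_{\rm ic}X+B_{\rm ic}(w-w^*),\qquad e=C_{\rm ic}X+e^*. \tag{5}$$

*Proof.* The system matrix of the interconnection has determinant $\pm\beta^m\det\mathcal P$. If a Hautus test fails at $\lambda$ with $\operatorname{Re}\lambda\ge0$, then $\lambda$ is a root of this determinant, and hence a zero of (1). So $\lambda$ is an eigenvalue neither of $\tilde A$ nor of the Hurwitz matrix $\tilde A-\tilde B\tilde C$.

An unobservable eigenvector $(x,z)$ satisfies $\tilde Az=\lambda z$, so $z=0$. An uncontrollable left eigenvector $(p,q)$ satisfies $q(\tilde A-\tilde B\tilde C)=\lambda q$, so $q=0$. Either case contradicts Assumption 1.1.

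By observability and a dimension count, $u_\alpha=\tilde Cz_\alpha$ for a solution of $\dot z_\alpha=\tilde Az_\alpha$. Let
$$\dot z_1=(\tilde A-\tilde B\tilde C)z_1+\tilde B(u^*-u_\alpha),\qquad z_1(0)=0,$$
and take $z^*=z_\alpha+z_1$ and $w^*=u^*-u_\alpha-\tilde Cz_1$. ∎

## III. Controller design

The controller runs in stages. In each stage a fast loop makes $e$ follow a set point $v$ inside the funnel, and $v$ is used to identify and then stabilize the undamped internal dynamics. For a proper rational matrix $H$, we write $Hf$ for its zero-state response to $f$.

For $r\ge1$ put
$$\Delta_r(\zeta)=\frac{(1+\zeta)^r-\zeta^r}{(1+\delta_r\zeta)^r},$$
where $\delta_r\in(0,1]$ is so small that
$$\left|\frac{\zeta^r+\Delta_r(\zeta)}{(1+\zeta)^r}-1\right|\le\frac12\qquad\text{for }\operatorname{Re}\zeta\ge-\tfrac12 . \tag{6}$$
This is possible because the left side is the product of an $O(|1+\zeta|^{-1})$ factor and $|(1+\delta_r\zeta)^{-r}-1|=O(\delta_r|\zeta|)$.

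A *type* consists of:

- positive integers $n,r_1,\dots,r_m,M,N,\Lambda$ and invertible $Q_1,Q_2\in\mathbb Q^{m\times m}$;
- a finite, possibly empty set $\mathcal K=-\mathcal K\subset\mathbb Z$;
- for $k\in\mathcal K$, pairwise disjoint compact intervals $I_k=-I_{-k}$, with rational endpoints and length at most one;
- positive integers $\ell_k=\ell_{-k}$ with $\sum_k\ell_k\le n$.

There are countably many types. Define
$$\Omega=\Big\{\hat\omega\in\prod_kI_k:\ \hat\omega_{-k}=-\hat\omega_k\Big\},\qquad \pi_{\hat\omega}(s)=\prod_k(s-\mathrm i\hat\omega_k)^{\ell_k}.$$

**One stage.** A stage is specified by a type and an integer $R\ge4$. Put
$$T=2^R,\qquad\kappa=2^T,\qquad\tau=T/N,\qquad a=1/(2\|\varphi\|_\infty).$$
Time is measured from the start of the stage, with $\varphi$ shifted accordingly. The control law is
$$\boxed{\begin{aligned}w&=-K(e-v),& K(s)&=\kappa\,Q_1\operatorname{diag}\big(\Delta_{r_i}(s/\kappa^{1/r_i})\big)Q_2,\\ \nu&=Fw,& F(s)&=(s+1)^{-2n-1}.\end{aligned}} \tag{7}$$
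The derivatives of $\nu$ used below are available from the state of $F$. The set point $v$ is generated in four phases, always with fresh random draws.

*Phase 0.* Set $v(t)=\max\{0,1-R^3t\}\,e(0)$ on $[0,R]$. If $\mathcal K=\emptyset$, use this formula for all $t$ and omit the other phases.

*Phase 1.* Let $\hat\omega$ consist of the midpoints of the $I_k$, and perform rounds $i=0,\dots,R-1$. Round $i$ consists of $M^2(R-i)$ consecutive bursts of length $T_i=M2^i$. In its own time, a burst is
$$v(t)=\pm a\sin(\pi t/T_i)\cos(\varpi t)\,\mathbf e_l .$$
The sign, the unit vector $\mathbf e_l$ and an index $k\in\mathcal K$ are drawn uniformly. Then $\varpi$ is drawn uniformly from $[\hat\omega_k-2^{-i},\hat\omega_k+2^{-i}]$.

At the end $t'$ of each round, replace $\hat\omega$ by the lexicographically least minimizer over $\Omega$ of
$$\max_{t\in[R,t']}\|\pi_{\hat\omega}(\tfrac d{dt})\nu(t)\| .$$
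The phase ends at a time $t_a\le R+2M^3T$.

*Phase 2.* The *test signals* on $[0,\tau]$ are
$$\sin(\pi qt/\tau)\cos(\hat\omega_kt)\,\mathbf e_l,\qquad \sin(\pi qt/\tau)\sin(\hat\omega_kt)\,\mathbf e_l,$$
with $1\le q\le M$, $k\in\mathcal K$ and $1\le l\le m$. Let $D=m(n+1)|\mathcal K|$. On each of $D$ consecutive intervals of length $\tau$, apply $v=\pm a\,b$, drawing the sign and the test signal $b$ uniformly. The intervals end at $s_1<\dots<s_D=:t_b$.

*Phase 3.* Let $\mathcal W$ be the $D$-dimensional space of strictly proper real rational $1\times m$ matrices with denominator $\prod_k(1+\tau(s-\mathrm i\hat\omega_k))^{n+1}$. Equip it with the Euclidean norm
$$|W|_{\rm data}^2=\sum_{i=1}^D|(W\nu)(s_i)|^2+T^2\|W\|_2^2 .$$
Here $\|W\|_2$ is the $L^2$ norm of the impulse response, and $W\nu$ is computed from the record of $\nu$ since time $0$.

Draw the $m$ rows of $\hat W$ as independent standard Gaussian vectors of this Euclidean space. For $t\ge t_b$ set
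$$\boxed{v(t)=-\min\{1,t-t_b\}\;\Pi_{\rho(t)}\big(\Lambda(\hat W\nu)(t)\big),\qquad \rho(t)=\frac{1-2/R}{\varphi(t)},} \tag{8}$$
where $\Pi_\rho$ is the projection onto the closed ball of radius $\rho$.

The set point is bounded and locally Lipschitz, and $v(0)=e(0)$. Since $\Pi_\rho$ is Lipschitz, an uninterrupted stage has a unique global solution.

**Switching.** Fix a sequence in which every type occurs infinitely often. Stage $j$ uses the $j$th type and $R=R_j$, where $R_1=4$ and $R_{j+1}=\kappa_j^2$. Stage 1 starts at $t_1=0$. In the original time, stage $j$ ends and stage $j+1$ starts at the first $t\ge t_j$ with
$$\boxed{\varphi(t)\|e(t)\|\ge1-1/R_j\qquad\text{or}\qquad\|e(t)\|+\|w(t)\|\ge\kappa_j\,\theta(t-t_j).} \tag{9}$$
Stages of length zero are allowed. At a switch the filters are reset to zero, but the internal model is not.

The whole controller depends only on $m$, $\varphi$, $\sigma$ and the internal model (4).

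## IV. Funnel control – main result

Fix data as in Lemma 2.1. We first study one stage, in its own time and without the rule (9), assuming
$$\|X(0)\|\le R,\qquad\varphi(0)\|e(0)\|\le1-2/R . \tag{10}$$
The shifted signals $e^*,\dot e^*,w^*$ are $O(\theta)$ uniformly in the starting time.

We choose the entries of a suitable type one after another. Constants $C,c>0$ may depend on the data and on parameters already chosen. They never depend on $R$, the starting time, $X(0)$ or the draws. All estimates are for sufficiently large $R$. Put
$$\|f\|_t=\operatorname*{ess\,sup}_{0\le t'\le t}\|f(t')\|/\theta(t').$$

We use the following fact [17, Sec. 4.5]. The impulse response of a stable, strictly proper system has $L^1$ norm at most twice the sum of its Hankel singular values, each of which is at most its $H^\infty$ norm. Shifting $s$, and using $\theta(t-t')\le(1+t')^\sigma\theta(t)$, gives:

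**(G)** *Fix $\gamma>0$. A proper rational matrix of bounded degree without poles in $\operatorname{Re}s\ge-\gamma$ has gain, in $\|\cdot\|_t$, at most $C$ times its supremum on that half-plane. By time scaling, the same holds for the weight $\theta(\varepsilon t)$ and the half-plane $\operatorname{Re}s\ge-\varepsilon/2$, uniformly in $\varepsilon>0$.*

**The inverse system.** Let $n=\dim X$, let $G$ be the transfer function of the interconnection, and put
$$Z=G^{-1},\qquad Y=ZC_{\rm ic}(sI-A_{\rm ic})^{-1}.$$
Up to sign, these are blocks of the inverse system matrix. Hence they are $O(|s|^n)$ at infinity and have no poles in $\operatorname{Re}s>0$. Denoting Laplace transforms by the same letters as the signals, (5) gives
$$w-w^*=Z(e-e^*)-YX(0). \tag{11}$$

Let $\mathrm i\omega_k$, $k\in\mathcal K$, be the imaginary poles of $Z$, with orders $\ell_k$, and choose the intervals $I_k\ni\omega_k$. Let $(A_0,B_0,C_0)$ be a minimal real realization of the sum of the principal parts of $FZ$ at these poles. Its dimension is at most $n$, because $Z$ and $G$ have the same McMillan degree. In particular $\sum_k\ell_k\le n$.

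By stabilizability, near each imaginary point there are analytic matrices with $(sI-A_{\rm ic})Y_1+B_{\rm ic}Y_2=I$. Thus $Y=ZC_{\rm ic}Y_1+Y_2$. It follows that the imaginary principal parts of $FY$ have a sum of the form $C_0(sI-A_0)^{-1}B_1$. Multiplying (11) by $F$ now yields
$$\begin{gathered}\nu=C_0\xi+\nu_s,\qquad\dot\xi=A_0\xi+B_0h,\qquad h=e-e^*,\qquad\|\xi(0)\|\le CR,\\ \|\nu_s(t)\|\le CR\,\theta(t)+C\int_0^t\mathrm e^{-\gamma(t-t')}\|h(t')\|\,dt' .\end{gathered} \tag{12}$$
Here $\gamma\in(0,\frac12]$ is fixed so that all other poles of $Z$ and $Y$ have real part less than $-\gamma$.

**Lemma 4.1.** *The entries $r_i,Q_1,Q_2$ can be chosen so that $\tilde e=e-v$ satisfies, for all $t$,*
$$\|\tilde e\|_t\le C\kappa^{-1/(2n)}\big(R+\|\nu\|_t+\|v\|_t+\|\dot v\|_t\big).$$

*Proof.* By Hermite interpolation, choose a proper real scalar function $J$, with poles only at $-1$, such that $E=1-JF$ vanishes to order $n$ at each $\mathrm i\omega_k$. Then $EZ$ and $EY$ are analytic in $\operatorname{Re}s\ge-\gamma$. All frequency-domain estimates below refer to this half-plane.

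The Smith–McMillan form at infinity [18] gives $EZ=L_1\operatorname{diag}(s^{r_i})L_2$, where $r_i\ge1$ and $L_1,L_2$ are proper with proper inverses. Put $\zeta_i=s/\kappa^{1/r_i}$, $\Delta=\operatorname{diag}(\Delta_{r_i}(\zeta_i))$ and $\Xi=\operatorname{diag}((1+\zeta_i)^{-r_i})$. Both matrices are bounded uniformly in $\kappa$, and
$$\kappa^{-1}L_1^{-1}(EZ+K)L_2^{-1}\,\Xi=\big(\operatorname{diag}(\zeta_i^{r_i})+L_1^{-1}Q_1\Delta Q_2L_2^{-1}\big)\Xi .$$
Choose $Q_1,Q_2$ close to $L_1(\infty),L_2(\infty)$. By (6), the right side is within $3/4$ of $I$ for $|s|\ge s_0$, with $s_0$ independent of $\kappa$. For $|s|\le s_0$, the matrix $EZ$ is bounded and $K/\kappa\to Q_1Q_2$ uniformly. Therefore $\Theta=(EZ+K)^{-1}$ is analytic and $\|\Theta\|\le C/\kappa$.

Since $\Theta EZ=I-\Theta K$ and $\|K\|\le C\kappa$, we also have
$$\|\Theta EZ\|\le C\min\{1,(1+|s|)^n/\kappa\}\le C\kappa^{-1/(2n)}(1+|s|)^{1/2}.$$

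Let $f=(\frac d{dt}+1)(v-e^*)$. Multiply (11) by $E$, and use $Ew=-K\tilde e-J\nu$ and $(v-e^*)(0)=C_{\rm ic}X(0)$. This gives
$$\tilde e=-\Theta(J\nu+Ew^*)-\frac{\Theta EZ}{s+1}f+\Theta\Big(EY-\frac{EZC_{\rm ic}}{s+1}\Big)X(0).$$
The first two terms are bounded as claimed by (G).

For large $|s|$, the last bracket equals $EZ\cdot O(|s|^{-2})$. The last term is thus at most $CR\kappa^{-1/(2n)}(1+|s|)^{-3/2}$. Laplace inversion along $\operatorname{Re}s=-\gamma$ bounds it in time by $CR\kappa^{-1/(2n)}\mathrm e^{-\gamma t}$. ∎

Since $\kappa=2^T$, the lemma gives the implication
$$\|\nu\|_t+\|v\|_t+\|\dot v\|_t\le T^{O(1)}\quad\Longrightarrow\quad\|\tilde e\|_t\le\kappa^{-1/(3n)}<T^{-2}. \tag{13}$$
For $t\le t_b$, the premise follows from (12) and the definition of $v$ as long as $\|\tilde e\|_t\le1$. By continuity and $\tilde e(0)=0$, the conclusion of (13) holds on $[0,t_b]$ for every outcome of the draws. If $\mathcal K=\emptyset$, the same argument applies on $[0,\infty)$.

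**Lemma 4.2.** *If $M$ is large enough, then with probability at least $1/2$ Phase 1 ends with $|\hat\omega_k-\omega_k|\le1/T$ for all $k$.*

*Proof. Step 1: A large oscillation determines its frequency.* Write $\partial=\frac d{dt}$. We have $\|h\|\le CR$ on $[0,1]$ and $\|h\|\le C$ on $[1,t_a]$. The matrices $\pi_\omega FZ$ and $\pi_\omega FY$ are stable and strictly proper. Hence (11) gives $\|\pi_\omega(\partial)\nu\|\le C$ on $[R,t_a]$. The estimate computed at time $t'$ therefore satisfies $\|\pi_{\hat\omega}(\partial)\nu\|\le C$ on $[R,t']$.

Fix $k$ and put $\delta=\hat\omega_k-\omega_k$ and $\zeta=s-\mathrm i\omega_k$. Write $\pi_\omega=\zeta^{\ell_k}q$ and $\pi_{\hat\omega}=(\zeta-\mathrm i\delta)^{\ell_k}\hat q$. Since the intervals are disjoint, $|\hat q(\mathrm i\omega_k)|\ge c$. Let
$$\mu_k=(\partial-\mathrm i\omega_k)^{\ell_k-1}q(\partial)\nu .$$
We claim that
$$|\delta|\,(t'-R)\ge1\quad\Longrightarrow\quad\max_{[R,t']}\|\mu_k\|\le C/|\delta| . \tag{14}$$

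Choose polynomials with $x^{\ell_k-1}=p_1(x)x^{\ell_k}+p_2(x)(x-\mathrm i)^{\ell_k}$, and put $q_1=(\hat q-\hat q(\mathrm i\omega_k))/\zeta$. Substituting $x=\zeta/\delta$ gives
$$\delta\,\hat q(\mathrm i\omega_k)\,\zeta^{\ell_k-1}q=\big(p_1(\zeta/\delta)\hat q-\delta q_1\big)\pi_\omega+p_2(\zeta/\delta)\,q\,\pi_{\hat\omega}.$$
Apply this identity to $\nu$ in the sense of distributions. Test it against
$$|\delta|\,\chi(|\delta|(t-t''))\,\mathrm e^{-\mathrm i\omega_kt},$$
where $\chi\in C_c^\infty(0,1)$ is fixed with integral one and $[t'',t''+1/|\delta|]\subset[R,t']$.

As $|\delta|\le1$, moving the differential operators onto the test function leaves its $L^1$ norm bounded. So the $\chi$-weighted mean of $\mathrm e^{-\mathrm i\omega_kt}\mu_k$ on this subinterval is at most $C/|\delta|$. Its derivative $\mathrm e^{-\mathrm i\omega_kt}\pi_\omega(\partial)\nu$ is bounded, and such subintervals cover $[R,t']$. This proves (14).

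*Step 2: The bursts produce a large oscillation.* The only pole of $\zeta^{\ell_k-1}qFZ$ on the imaginary axis is $\mathrm i\omega_k$. It is simple, with a residue $H_k\ne0$. For a burst on $[t'',t''+T_i]$, equations (11) and (13) give
$$\mathrm e^{-\mathrm i\omega_kT_i}\mu_k(t''+T_i)-\mu_k(t'')=H_k\int_0^{T_i}\mathrm e^{-\mathrm i\omega_kt}(v-e^*)(t''+t)\,dt+O(1).$$

Suppose round $i$ starts with all frequency errors at most $2^{-i}$. Conditionally on the past, a burst has $H_k\mathbf e_l\ne0$ and $|\varpi-\omega_k|\le1/T_i$ with probability at least $c/M$. For large $M$, the contribution of $v$ to the right side then has norm at least $cT_i$. The contribution of $e^*$ does not depend on the sign of the burst, so for at least one sign their sum is at least as large.

In that event $\max\|\mu_k\|\ge cT_i$ for large $M$. By (14), the next estimate has error at most $C/T_i$, which is at most $2^{-i-1}$ for large $M$. The constants here do not depend on $M$. The probability that the induction fails in some round is therefore at most
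$$|\mathcal K|\sum_{i<R}(1-c/M)^{M^2(R-i)}\le|\mathcal K|\sum_{l\ge1}\mathrm e^{-cMl}\le\tfrac12$$
for large $M$. ∎

**Lemma 4.3.** *Let $\hat\omega\in\Omega$ and $\psi(t)=\sum_k\mathrm e^{\mathrm i\hat\omega_kt}f_k(t/\tau)$. Suppose each row-valued $f_k$ solves a scalar constant-coefficient equation of order $2n+1$ whose characteristic roots have modulus at most $2$. If $M$ and $\tau$ are large enough, the quantities*
$$\tau\max_{k,\;p\le2n}\|f_k^{(p)}(0)\|,\qquad\int_0^\tau\|\psi\|,\qquad\max_{b\text{ test signal}}\Big|\int_0^\tau\psi(\tau-t)b(t)\,dt\Big|$$
*are equivalent up to constants. If the roots have real part at most $-\mu<0$, then*
$$\|\psi(t)\|+\|\dot\psi(t)\|\le C_\mu\,\tau^{-1}\mathrm e^{-\mu t/(2\tau)}\int_0^\tau\|\psi\| .$$

*Proof.* Normalize the first quantity to $\tau$. The tuples $(f_k)$ then range over a compact subset of $C^1[0,1]$ that does not contain zero. Thus the second quantity is at most $C\tau$, and it clearly dominates the third.

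By compactness and completeness of the sine system, there is an $M$ such that some component of some $f_k$ has one of its first $M$ sine coefficients of modulus at least $c$. Integrate $\psi(\tau-t)$ against the corresponding function $\mathrm e^{\mathrm i\hat\omega_kt}\sin(\pi qt/\tau)\mathbf e_l$. The $k$th term has modulus at least $c\tau$. The other terms are $O(1)$, by integration by parts and the separation of the intervals. Hence the third quantity is at least $c\tau$.

The last assertion follows from the uniform exponential bound for a compact family of companion matrices with spectra in $\operatorname{Re}s\le-\mu$. ∎

Fix $M$ according to Lemmas 4.2 and 4.3.

**Proposition 4.4.** *There are $\Lambda$, $N$ and $p_0>0$ such that, for all sufficiently large $R$, a stage of the resulting type that starts from (10) never ends with probability at least $p_0$. If $\mathcal K=\emptyset$, it never ends.*

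*Proof.* It suffices to establish the premise of (13) uniformly in $t$. Indeed, (10) and the definition of $v$ give $\varphi\|v\|\le1-2/R+CR^{-2}$, so (13) gives $\varphi\|e\|<1-1/R$. Moreover, (G) gives
$$\|e\|_t+\|w\|_t\le T^{O(1)}+C\kappa^{1-1/(3n)}<\kappa .$$
This settles the case $\mathcal K=\emptyset$. Now let $\mathcal K\neq\emptyset$, and condition on the event of Lemma 4.2.

By controllability of $(A_0,B_0)$, we may alter $h$, $\xi$ and $\nu_s$ on $[0,1)$ so that $\xi(0)=0$ and $\|h\|\le CR$ there. This leaves $\nu$ unchanged. All of (12) remains valid, except that $h=e-e^*$ now holds only for $t\ge1$.

*Step 1: A low-gain Lyapunov function.* We have $t_b+1\le C_1T$, where $C_1=2M^3+D+1$. Let $\varepsilon=\varepsilon_0/T$, with $\varepsilon_0\le1/C_1$ to be chosen. Following [11], define
$$P^{-1}=\int_0^\infty\mathrm e^{-\varepsilon t}\mathrm e^{-A_0t}B_0B_0^\top\mathrm e^{-A_0^\top t}\,dt .$$
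Then $\|P\|\le C$, $\|P^{-1}\|\le T^{O(1)}$, and
$$A_0^\top P+PA_0+\varepsilon P=PB_0B_0^\top P .$$
Since $\operatorname{tr}A_0=0$, this gives $\operatorname{tr}(B_0^\top PB_0)\le n\varepsilon$. Put
$$g=B_0^\top P\xi,\qquad V=\varepsilon\,\xi^\top P\xi,\qquad\tilde h=h+g .$$
Then
$$\|B_0^\top P\|\le C\sqrt\varepsilon,\qquad\|g\|^2\le nV,\qquad\dot V=\varepsilon\big(-V-\|g\|^2+2g^\top\tilde h\big). \tag{15}$$

Also $\dot\xi=A_\varepsilon\xi+B_0\tilde h$, where
$$A_\varepsilon=A_0-B_0B_0^\top P=-P^{-1}(A_0^\top+\varepsilon I)P$$
has eigenvalues $\mathrm i\omega_k-\varepsilon$. Thus $g=H_\varepsilon\tilde h$ with $H_\varepsilon=B_0^\top P(sI-A_\varepsilon)^{-1}B_0$.

As $A_\varepsilon^\top P+PA_\varepsilon\le-\varepsilon P$, the impulse response of $H_\varepsilon$ is bounded by $n\varepsilon\,\mathrm e^{-\varepsilon t/2}$. Apply Lemma 4.3 with $(\omega,1/\varepsilon)$ in place of $(\hat\omega,\tau)$. It shows that $H_\varepsilon$ is a combination, with bounded coefficients, of the functions $(\varepsilon/(s-\mathrm i\omega_k+\varepsilon))^p$, $1\le p\le n$. Hence
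$$\|H_\varepsilon(s)\|\le C\min\Big\{1,\frac{\varepsilon}{\min_k|s-\mathrm i\omega_k|}\Big\}\qquad\text{for }\operatorname{Re}s\ge-\varepsilon/2 . \tag{16}$$

Set $\vartheta(t)=\theta(\varepsilon t)$, so that $\theta\le\vartheta\le\varepsilon^{-\sigma}\theta$. For $t\ge1$ define
$$U(t)=1+\sup_{1\le t'\le t}\frac{\|h(t')\|+\|g(t')\|}{\vartheta(t')}.$$
By (12),
$$\|h\|+\|\nu_s\|\le CR\,U(t)\,\vartheta\qquad\text{on }[0,t]. \tag{17}$$

*Step 2: A good estimate of $g$ suffices.* We choose $\Lambda$, $\varepsilon_0$ and $\eta>0$, independently of $N$, so that the stage never ends if
$$\|\hat W\|_2\le1\qquad\text{and}\qquad\|\hat W\nu-g\|\le\eta\,U\vartheta\quad\text{on }[1,\infty). \tag{18}$$

By (3), there is $\varsigma>0$ with $\rho\ge\|e^*\|+2\varsigma$ on $[t_b,\infty)$ for all large $R$. Put $\bar e=e^*-\tilde e$, so that $h=v-\bar e$ for $t\ge1$.

As long as $\|\tilde e\|_t\le T^{-2}$, we have $\|h\|\le C$ for $t\ge1$. From (15), $\dot V\le\varepsilon(nV+2\sqrt{nV}\|h\|)$, and so $\sqrt V\le C\varepsilon_0$ up to time $t_b+1$. There is therefore a constant $c_1$, independent of $\Lambda,\varepsilon_0,N$, such that $U\le c_1$ up to time $t_b+1$ and $\|\bar e\|\le c_1\vartheta$. For $\Lambda\ge2$ put
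$$\bar U=(\Lambda+1)\varsigma+c_1+3,\qquad\eta=1/(\Lambda\bar U).$$
For small $\varepsilon_0$, the inequalities
$$\|\tilde e\|_t\le T^{-2},\qquad\|g\|\le\varsigma\vartheta,\qquad U\le\bar U \tag{19}$$
hold strictly at $t_b$. Consider the maximal interval starting at $t_b$ on which they hold. We show that they are strict throughout it. Up to time $t_b+1$ this is already known for the last two.

On this interval, $f=\Lambda(\hat W\nu-g)+\bar e$ satisfies $\|f\|\le(c_1+1)\vartheta$. For $t\ge t_b+1$, the point $g-\bar e$ lies in the ball of radius $\rho$, and $(g-\bar e)-(-v)=\tilde h$. The variational inequality for the projection in (8) gives
$$0\ge(\Lambda\hat W\nu+v)^\top\tilde h=\big((\Lambda-1)g+f+\tilde h\big)^\top\tilde h .$$
Hence $(\Lambda-1)g^\top\tilde h\le\|f\|^2/4$. By (15),
$$\dot V\le-\varepsilon V+\varepsilon(c_1+1)^2\vartheta^2/\Lambda,\qquad\text{so}\qquad V\le C(\varepsilon_0^2+\Lambda^{-1})\vartheta^2 .$$
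Fix $\Lambda$ large and $\varepsilon_0$ small so that $\|g\|\le\varsigma\vartheta/2$. Since $\|v\|\le\Lambda\|\hat W\nu\|\le\Lambda\|g\|+\vartheta$, we also obtain
$$U\le(\Lambda+1)\varsigma+c_1+2<\bar U .$$

The bounds on $V$ and $P^{-1}$, together with (17), give $\|\nu\|_t\le T^{O(1)}$. By Lemma 4.3 and $\|\hat W\|_2\le1$, the same holds for $\hat W\nu$ and its derivative. It then holds for $v$ and $\dot v$, because
$$\big\|\tfrac d{dt}\Pi_\rho(x)\big\|\le\|\dot x\|+|\dot\rho|\,\|x\|/\rho .$$
By (13), the first inequality in (19) is strict as well. So the interval is unbounded, and the premise of (13) holds uniformly in $t$.

*Step 3: Some filter with rows in $\mathcal W$ estimates $g$.* By observability, there are real polynomial matrices of degree less than $n$ with $E_1C_0+E_2(sI-A_0)=I$. Define
$$S(s)=\sum_k\big(1+\tau(s-\mathrm i\hat\omega_k)\big)^{-n-1},\qquad W^*=S\,B_0^\top PE_1 .$$
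The rows of $W^*$ lie in $\mathcal W$, and
$$g-W^*\nu=(1-S)H_\varepsilon\tilde h+S\,B_0^\top PE_2B_0h-W^*\nu_s . \tag{20}$$

On $\operatorname{Re}s\ge-\varepsilon/2$ and for $p<n$, we have $|s^pS(s)|\le C\sum_k|1+\tau(s-\mathrm i\hat\omega_k)|^{-2}$. With (15), Parseval's identity gives
$$\|W^*\|_2\le C\sqrt{\varepsilon/\tau}. \tag{21}$$
By (G), (15) and (17), the last two terms in (20) are at most $CR\sqrt\varepsilon\,U\vartheta$. The part of $\tilde h$ supported in $[0,1]$ contributes at most $CR\varepsilon\vartheta$ to the first term.

On the same half-plane, the accuracy of $\hat\omega$ gives
$$|1-S(s)|\le C\big(\tau\min_k|s-\mathrm i\omega_k|+\tau/T+1/\tau\big).$$
By (16), $\|(1-S)H_\varepsilon\|\le C(1/N+1/\tau)$, with $C$ independent of $N$. Fix $N$ large. Then (G) yields, for large $R$,
$$\|g-W^*\nu\|\le\tfrac12\eta\,U\vartheta\qquad\text{on }[1,\infty). \tag{22}$$
Since $U(t_b)\le c_1$, estimates (21) and (22) show that every row of $W^*$ has data norm at most $C$.

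*Step 4: The data norm controls the future.* For $W\in\mathcal W$, let $\psi_W$ be the impulse response of $WC_0(sI-A_0)^{-1}B_0$, and define the seminorm $\langle W\rangle=\int_0^\tau\|\psi_W\|$. Let $\tilde\psi_W$ be the impulse response of
$$WC_0(sI-A_\varepsilon)^{-1}B_0=WC_0(sI-A_0)^{-1}B_0\,(I-H_\varepsilon).$$
Then $\int_0^\tau\|\tilde\psi_W\|\le C\langle W\rangle$, and
$$W(C_0\xi)=\psi_W*h=\tilde\psi_W*\tilde h .$$

Lemma 4.3 applies to $\psi_W$, to $\tilde\psi_W$ and to the impulse response of $W$. For $\tilde\psi_W$ we take the fixed value $\mu=\varepsilon\tau=\varepsilon_0/N$. Using (17) and $R=o(\sqrt T)$, we obtain on $[1,\infty)$
$$|W(C_0\xi)|\le C\langle W\rangle\,U\vartheta,\qquad|W\nu_s|\le CR\sqrt\tau\,\|W\|_2\,U\vartheta\le T\|W\|_2\,U\vartheta . \tag{23}$$

Put $\lambda_i(W)=(\psi_W*h)(s_i)$. By (23), $|\lambda_i(W)|\le C\langle W\rangle$. Let $D'\le D$ be the dimension of the quotient of $\mathcal W$ by the null space of $\langle\cdot\rangle$.

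At the start of the $i$th interval of Phase 2, for $i\le D'$, choose $W_i$ with $\langle W_i\rangle=1$ that is annihilated by $\lambda_1,\dots,\lambda_{i-1}$. Then
$$\lambda_i(W_i)=\beta_i\pm a\int_0^\tau\psi_{W_i}(\tau-t)b(t)\,dt+O(T^{-2}),$$
where $\beta_i$ is determined by the past and by $e^*$. By Lemma 4.3, some test signal and some sign give $|\lambda_i(W_i)|\ge c$. The number of choices is fixed. Hence, with probability bounded below independently of $R$, this occurs for every $i\le D'$.

In that event the matrix $(\lambda_i(W_j))$ is triangular, with bounded entries and diagonal bounded away from zero. So the $W_j$ form a basis of the quotient, and $\langle W\rangle\le C\max_i|\lambda_i(W)|$. Since $\lambda_i(W)=(W\nu)(s_i)-(W\nu_s)(s_i)$, estimate (23) gives $\langle W\rangle\le C|W|_{\rm data}$. Using (23) once more,
$$|W\nu|\le C\,|W|_{\rm data}\,U\vartheta\qquad\text{on }[1,\infty),\text{ for all }W\in\mathcal W . \tag{24}$$

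*Step 5: The random guess.* The dimension $D$ is fixed and the rows of $W^*$ have bounded data norm. For any fixed $\eta'>0$, the conditional probability that each row of $\hat W$ is within data distance $\eta'$ of the corresponding row of $W^*$ is therefore bounded below independently of $R$.

For small $\eta'$, estimates (22) and (24) then give the second condition in (18). The first holds because $\|\hat W\|_2\le C/T$. Multiplying the probability bounds from Lemma 4.2, Step 4 and this step gives $p_0$. ∎

We now return to the original time.

**Theorem 4.5.** *Let $(A,B,C)\in\Sigma_m$, $\varphi\in\Phi$ and $\sigma\ge0$. Let $\alpha$ satisfy (2), and let $(y_{\rm ref},d)$ be feasible. For any initial states of (1) and (4) with $\varphi(0)\|e(0)\|<1$, the controller of Section III achieves the following with probability one:*

1. *There are finitely many stages, and the solution exists on $[0,\infty)$.*
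2. *$\sup_{t\ge0}\varphi(t)\|e(t)\|<1$.*
3. *The signals $e$, $w$, $x-x^*$, $z-z^*$ and $u-u^*$ are $O(\theta)$, and the filter states in (7) and (8) are bounded.*
4. *If $\sigma>0$, then $e(t)\to0$. In case (F2) the convergence is exponential.*

*If (1) has no imaginary zeros, these assertions hold for every outcome of the draws.*

*Proof. Step 1: Late stages start from (10).* Choose $L$ such that $A_{\rm ic}-LC_{\rm ic}$ is Hurwitz. By (5),
$$\dot X=(A_{\rm ic}-LC_{\rm ic})X+B_{\rm ic}(w-w^*)+L(e-e^*). \tag{25}$$
If stage $j$ is reached, then $\|e\|+\|w\|\le\kappa_{j-1}$ on $[0,t_j)$. Hence $\|X(t_j)\|\le C(\|X(0)\|+\kappa_{j-1})$. By (9) and continuity,
$$\varphi(t_j)\|e(t_j)\|\le\max\{\varphi(0)\|e(0)\|,\ 1-1/R_{j-1}\}.$$
Since $R_j=\kappa_{j-1}^2$, condition (10) holds for all $j$ beyond a deterministic index.

*Step 2: Some stage never ends.* Infinitely many of these stages have the type of Proposition 4.4. Conditionally on the past, each one that is reached is the last with probability at least $p_0$. The probability that $l$ of them end is at most $(1-p_0)^l$. This proves assertion 1. If there are no imaginary zeros, the first such stage with large $R$ cannot end.

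*Step 3: The last stage.* Neither condition in (9) ever holds in the last stage. This gives assertion 2 and $e,w=O(\theta)$. Equation (25), Lemma 2.1 and the stability of the filters give assertion 3.

If $\sigma>0$, then $e$, $X$ and all filter states tend to zero, and the projection in (8) is eventually inactive. In case (F2) we have $e^*=w^*=0$, so these states eventually solve an autonomous linear equation. A solution of such an equation that tends to zero does so exponentially. ∎

After a finite time the controller is thus a fixed finite-dimensional feedback that is globally Lipschitz in its state and in $e$. In this sense its gain is bounded.

The next result shows that the hypotheses on the zeros and on the signals are necessary. Call $x^0$ *admissible* if $\varphi(0)\|e(0)\|<1$. Call an input *successful* if it is bounded and yields $\sup_{t\ge0}\varphi(t)\|e(t)\|<1$.

**Corollary 4.6.** *Let (1) satisfy Assumption 1.1. Let $d\in L^\infty$, $y_{\rm ref}\in W^{1,\infty}$ and $\varphi\in\Phi$ with $\varphi(0)>0$. The following are equivalent:*

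- *(a) A successful input exists from every admissible $x^0$.*
- *(b) No zero has positive real part, and a successful input exists from some $x^0$.*
- *(c) From every admissible $x^0$, the controller with $\alpha=1$ and $\sigma=0$ almost surely generates a successful input.*

*Proof.* A successful input gives a bounded output and, by detectability, a bounded state. So (b) implies (c) by (F1) and Theorem 4.5. Clearly (c) implies (a).

Assume (a). By invertibility, $C$ has full row rank, so admissible states exist. Suppose that $(p,q)\mathcal P(\lambda)=0$ with $(p,q)\ne0$ and $\operatorname{Re}\lambda>0$. Then
$$\tfrac d{dt}(px)=\lambda\,px-qy+pd .$$
Along a successful trajectory, this gives
$$px^0=\int_0^\infty\mathrm e^{-\lambda t}(qy-pd)\,dt .$$
The right side is bounded independently of $x^0$, because $\|y\|\le\|y_{\rm ref}\|+1/\varphi$.

Admissibility is preserved by adding elements of $\ker C$. Hence $p$ vanishes on $\ker C$, that is, $p=p'C$. Then
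$$\big((s-\lambda)p'+q\big)\,C(sI-A)^{-1}B=pB=0 .$$
Invertibility forces $p'=q=0$, a contradiction. ∎

The inputs in (a) may depend on the system matrices, the initial state and the entire future of $d$ and $y_{\rm ref}$. The controller in (c) uses none of this information.

We obtain no useful bound on the transient input, and the parameters $R_j$ grow far too quickly for implementation. We also do not know whether a deterministic controller can achieve Corollary 4.6.

## V. Illustrative examples

**Failure of ordinary funnel feedback.** The system $\dot\eta=y$, $\dot y=\eta+u$ has transfer function $s/(s^2-1)$ and belongs to $\Sigma_1$. Let $y_{\rm ref}=0$, $\varphi\equiv1$ and $u=-ky/(1-y^2)$, with any $k>0$.

If $\eta(0)>0$ and $0<y(0)<1$, then $\eta$ increases, and $\dot y>0$ whenever $y$ is sufficiently small. So $y$ stays bounded away from zero, and $\eta$ and $u$ are unbounded. The zero solution shows that the problem is feasible, so Theorem 4.5 applies.

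**Resonance with a double zero.** Take a minimal realization of
$$\frac{(s^2+1)^2}{(s-1)^7},$$
with $d=0$, $\varphi\equiv1$ and $y_{\rm ref}(t)=a_0\sin t$, where $a_0>0$.

A left null vector $(p,q)$ of $\mathcal P(\mathrm i)$ has $q\ne0$, and $\frac d{dt}(\mathrm e^{-\mathrm it}px)=-q\,\mathrm e^{-\mathrm it}y$. Along any bounded trajectory, $e(t)\sin t$ therefore has mean $-a_0/2$. Since $|\sin t|$ has mean $2/\pi$, success requires $a_0<4/\pi$.

Conversely, let $a_0<4/\pi$. A scaled Fejér mean of $-\operatorname{sign}\sin t$ gives a trigonometric polynomial $e^*$ with $\|e^*\|_\infty<1$ and first harmonic $-a_0\sin t$. Then $y_{\rm ref}+e^*$ contains only the frequencies $3,5,\dots$, and is the output of a periodic solution.

By Corollary 4.6, the controller succeeds almost surely exactly when $a_0<4/\pi$. This includes resonant references whose amplitude exceeds the funnel radius.

**Remark 5.1 (Measurement noise).** Additive noise $n_y\in W^{1,\infty}$ amounts to replacing $y_{\rm ref}$ by $y_{\rm ref}-n_y$. In case (F2) with $\sigma=0$, the new pair is feasible whenever $\limsup_{t\to\infty}\varphi(t)\|n_y(t)\|<1$, even if the noise resonates with the zeros. Almost surely, the measured error then stays in the funnel and the gain changes finitely often. For $\sigma>0$, this argument requires $n_y,\dot n_y=O(\theta)$. We make no claim for rougher noise.
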